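\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{\bf Detecting Cointegration from Residuals Alone:\\ A $p\ln p$ Boundary under Arbitrary Exogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonzalo and Pitarakis (2025) detect cointegration from regression residuals alone, without restricting the cointegration structure of a fixed number of regressors. We determine how far such robustness can be taken. The errors have autoregressive root $\rho$, there are $n$ observations, and the decision must be reliable for every matrix of $p$ strictly exogenous regressors, where $p\to\infty$ and $p=o(n)$. For scale-free rules that see only the least squares residuals, the detection boundary is $n(1-\rho)\asymp p\ln p$. A ratio of quadratic forms attains it, also under serial correlation with a spectrum bounded above and away from zero. Below it we construct a spurious regression and a stationary regression, both with Gaussian errors, whose normalised residuals merge in total variation. The lower bound extends to adaptive lasso residuals with a nonrandom penalty and unknown scale. With i.i.d.\ Gaussian innovations, rules that also see the regressors have boundary $p^{3/4}$. Discarding the regressors therefore costs a factor $p^{1/4}\ln p$.
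\end{abstract}

\noindent{\it Keywords:} Cointegration, Spurious Regression, Residual-Based Tests, Minimax Lower Bounds.

\noindent JEL: C12, C22, C52.

\section{Introduction}

Since Engle and Granger (1987), single-equation cointegration analysis has usually proceeded in two stages. A regression is fitted in levels, and its residuals are then examined for a unit root. The second stage treats the residuals as a univariate series and makes no further use of the regressors. This is attractive when the regressors are numerous and little is known about the trends they share.

Gonzalo and Pitarakis (2025), henceforth GP, build a procedure on this idea. They fit an adaptive lasso and classify its residuals as I(0) or I(1) with an information criterion. Their Proposition~3 states that the decision is consistent whatever the cointegration structure of the regressors, and they emphasise that it needs no adjustment for the number of fitted covariates. Their theory holds the number $p$ of regressors and the data generating process fixed. They leave the behaviour of residual-based rules with growing $p$ for future work.

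We ask how much indifference to the regressors any second stage can have. We take the regressors to be strictly exogenous and require the decision to be reliable for every value of the regressor matrix. With $n$ observations and autoregressive root $\rho$ in the errors, the strength of cointegration is $n(1-\rho)$. For i.i.d.\ Gaussian innovations, $p\to\infty$ and $p=o(n)$, we find the following.
\begin{center}
\begin{tabular}{lc}
\hline
What the rule sees & Order of $n(1-\rho)$ needed\\ \hline
The normalised least squares residuals & $p\ln p$\\
The dependent variable and the regressors & $p^{3/4}$\\ \hline
\end{tabular}
\end{center}
Both entries are matching upper and lower bounds. The main result is the lower bound in the first row. We construct regressors, independent of a random walk, that turn it into residuals which no rule can tell from those of a stationary regression on other regressors. Even against white noise errors this succeeds once $p$ is of larger order than $n/\ln n$. The bound also applies to adaptive lasso residuals with any nonrandom penalty when the scale of the data is unknown. We show in addition that the GP criterion already loses uniform consistency at $p=2$, inside GP's own model, and we give a replacement that attains the boundary.

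The closest earlier work concerns regressions with a fixed design. Sargan and Bhargava (1983) and Dufour and King (1991) test for random walk errors by procedures whose exact versions use the design. Kr\"amer (1985), Martellosio (2012) and Preinerstorfer (2018) study designs that remove the power of particular classes of autocorrelation tests. Phillips (1998) shows how a growing set of smooth regressors reproduces a stochastic trend. For fixed $p$, Pesavento (2004) compares the local power of residual-based and other cointegration tests, all of which operate at the same rate. M\"uller (2008) proves that I(0) and I(1) cannot be consistently separated when they are defined only through functional limit theorems. Our lower bound has a different source, since the errors are exactly Gaussian AR(1) and the hypotheses can be separated from the full data. In high dimensions, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyse system tests. Reichold and Schneider (2025) and Chen, Liao, Mei and Shi (2026) study penalised estimation with nearly integrated or cointegrated regressors. We know of no earlier lower bound for all residual-only rules under arbitrary regressors.

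Section 2 sets out the model. Section 3 defines the decision rules and states the results. Section 4 comments on implementation and Section 5 concludes. Proofs are in the appendix.

\section{Theoretical Framework}

We consider the regression
\begin{equation}
y_t=\beta_0+x_t'\beta+z_t,\qquad z_t=\rho z_{t-1}+\sigma u_t,\qquad z_0=0,\qquad t=1,\dots,n. \label{model}
\end{equation}
The $n\times p$ matrix $X$ with rows $x_t'$ is independent of $(u_t)$, and we condition on it. Its only restriction is that $[\mathbf 1,X]$ has full column rank. The regressors may therefore have any number of common trends, of any strength. The parameters $\beta_0$, $\beta$ and $\sigma>0$ are unknown. We use two assumptions on the innovations, the first being a special case of the second.

\medskip\noindent\textbf{Assumption G.} The $u_t$ are i.i.d.\ ${\cal N}(0,1)$.

\medskip\noindent\textbf{Assumption L.} $u_t=\sum_{j\ge0}C_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are i.i.d.\ with mean zero, variance one and $E|\varepsilon_t|^{2+\delta}\le\bar C$, and $\kappa^{-1}\le|\sum_jC_je^{ij\omega}|^2\le\kappa$ for all $\omega$. The constants $\delta>0$, $\bar C$ and $\kappa$ are fixed.

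\medskip
For $\theta=\theta_n\in(0,1]$ the hypotheses are
\[
{\cal H}_0:\ \rho=1\quad\text{(spurious regression)},\qquad {\cal H}_1:\ 0\le\rho\le1-\theta\quad\text{(cointegration)}.
\]
A rule $\psi\in[0,1]$ is the probability of declaring cointegration. Its risk is
\[
{\cal R}_n(\psi)=\sup_{{\cal H}_0}E\psi+\sup_{{\cal H}_1}E(1-\psi),
\]
with suprema over $X,\beta_0,\beta,\sigma$ and $\rho$. A rule that ignores the data has risk one.

\section{Estimation and Testing}

Let $\widetilde\beta$ and $\hat z$ be the least squares slopes and residuals in \eqref{model}. The adaptive lasso minimises
\[
\|y-b_0\mathbf 1-Xb\|^2+\lambda_n\sum_{j=1}^p|b_j|/|\widetilde\beta_j|^{\gamma},\qquad\gamma>0,
\]
and has residuals $\hat z^{AL}$. Comparing its objective with the value at least squares gives
\begin{equation}
\|\hat z^{AL}-\hat z\|^2\le\Pi_n:=\lambda_n\sum_{j=1}^p|\widetilde\beta_j|^{1-\gamma}. \label{lasso}
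\end{equation}

A \emph{residual-only rule} is a measurable function of $r/\|r\|$, where $r$ is the residual vector. It may depend on $n$, $p$ and $\theta$. Examples are the Engle--Granger test, the $Z_\alpha$ and $Z_t$ tests of Phillips and Ouliaris (1990), and the variance ratio test of Breitung (2002) applied to residuals (Reichold (2022)). The GP rule is another. It regresses $\Delta r_t$ on a constant and $k$ lagged differences, without and with $r_{t-1}$. Writing $\overline\sigma_0^2$ and $\overline\sigma_1^2$ for the two residual variances, it declares cointegration when
\begin{equation}
n\ln(\overline\sigma_0^2/\overline\sigma_1^2)>c_n,\qquad\text{where } c_n\to\infty,\quad c_n/n\to0. \label{ic}
\end{equation}

Our rule uses cosine transforms, as in M\"uller and Watson (2008). For $k=1,\dots,n-1$ let $\phi_k$ have entries $\sqrt{2/n}\cos(\pi k(t-\frac12)/n)$, and write $r_{(k)}=\phi_k'r$. Given an integer $M$, put $H_M=\sum_{k\le M}1/k$ and
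\[
T_M(r)=\frac1{\|r\|^2}\sum_{k=1}^M\Big(\frac1M+\frac1{kH_M}\Big)r_{(k)}^2 .
\]
With $\bar\kappa\ge\kappa$ an upper bound that may depend on $n$, we declare cointegration when
\begin{equation}
T_M(r)<\frac1{40\,\bar\kappa\,MH_M}. \label{rule}
\end{equation}

\subsection{Theoretical Properties}

\subsubsection{The information criterion under nearly cointegrated regressors}

We begin with an example that shows why a new second stage is needed.

\begin{proposition}
Let $s_{1t},s_{2t},z_t$ be standard Gaussian random walks started at zero and $w_t$ be i.i.d.\ ${\cal N}(0,1)$, all independent. Let
\[
x_{1t}=s_{1t},\qquad x_{2t}=s_{1t}+n^{-1/2}s_{2t}+w_t,\qquad y_t=x_{1t}+z_t .
\]
For any $\gamma>0$, $\lambda_n=o(n)$ and $c_n=o(n)$, and any choice of $k$ below a fixed bound, rule \eqref{ic} applied to $\hat z^{AL}$ declares cointegration with probability tending to one.
\end{proposition}

Here $y_t$ is far from cointegrated with $x_t$, because every $y_t-b'x_t$ contains the independent random walk $z_t$. If $n^{-1/2}$ is replaced by any constant, including zero, the model is covered by GP's Proposition~3. The example does not contradict that pointwise statement. It shows that the statement is not uniform across the passage from one cointegration rank to the next. Ng and Perron (1997) study related distortions caused by regressors with a moving average root near one.

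\subsubsection{The detection boundary for residual-only rules}

\begin{proposition}
Let Assumption L hold. Suppose that $M\ge2p$, $M\to\infty$ and $n\theta\ge2000\,\bar\kappa^3MH_M$.
\begin{enumerate}
\item[(i)] Rule \eqref{rule} applied to $\hat z$ has ${\cal R}_n\to0$, uniformly over the innovation processes allowed by Assumption L.
\item[(ii)] Applied to $\hat z^{AL}$, it is correct with probability tending to one along every sequence of models in ${\cal H}_0$ or ${\cal H}_1$ for which $\bar\kappa MH_M\Pi_n=o_p(n\sigma^2)$.
\end{enumerate}
\end{proposition}

When $p\to\infty$, the choice $M=2p$ shows that a constant multiple of $p\ln p$ suffices for $n\theta$. When $p$, $\theta$ and $\sigma$ are fixed and $\gamma=1$, we have $\Pi_n=p\lambda_n$. Part (ii) then holds under GP's condition $\lambda_n=o(n)$ if $M$ and $\bar\kappa$ grow slowly enough, and it covers the example above. Our main result is that the order $p\ln p$ cannot be improved.

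\begin{proposition}
Let Assumption G hold. Suppose that $p\to\infty$, $p=o(n)$ and $n\theta=o(p\ln p)$.
\begin{enumerate}
\item[(i)] There are distributions of $(X,\rho,\sigma)$, one on ${\cal H}_0$ and one on ${\cal H}_1$, independent of the innovations and with exactly $p$ regressors, under which the two laws of $\hat z/\|\hat z\|$ have total variation distance tending to zero. Hence every residual-only rule based on $\hat z$ has $\liminf{\cal R}_n\ge1$.
\item[(ii)] For any nonrandom $\lambda_n\ge0$ and $\gamma>0$, every residual-only rule based on $\hat z^{AL}$ has $\liminf{\cal R}_n\ge1$. This remains true if $\beta$ is fixed at any given value, for instance a sparse one, and if any Lebesgue-null set of matrices $X$ is excluded.
\end{enumerate}
\end{proposition}

Take $\theta=1$, so that the errors under cointegration are white noise. Least squares residuals suffice when $p$ is at most a small multiple of $n/\ln n$. They do not suffice when $p$ is of larger order than $n/\ln n$, although the regression uses a vanishing fraction of the degrees of freedom.

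\paragraph{Remark 1.} The following heuristic explains the logarithm. With $\sigma=1$, a random walk has $|z_{(k)}|$ of order $n/k$. A stationary residual has a roughly constant amplitude $a$ over the first $n\theta$ frequencies, so that $\|\hat z\|^2\approx a^2n\theta$. Least squares imposes $\|\hat z\|^2=\hat z'z$, and the right side can be as large as $a\sum_kn/k\approx an\ln p$. The regressors can thus raise $a$ to about $\theta^{-1}\ln p$, by moving variance from each octave of low frequencies into the higher ones. Only the frequencies with $n/k>a$ then stand out. There are about $n\theta/\ln p$ of them, and each is removed by one regressor. The proof has to match the whole joint distribution of the residuals as well as their spectrum.

\paragraph{Remark 2.} Proposition 3 is a worst-case statement. A nondegenerate Gaussian model for the regressors gives $X$ a positive density, whatever its cointegration rank, so part (ii) rules out uniform reliability \emph{conditional} on $X$ in such a model. The least favourable designs are built from cosines, however, and are not typical paths of a linear process. We make no claim about risk averaged over a specified law of $X$. The bound also does not cover the BIC-tuned or capped first stages used in GP's simulations. Allowing endogenous regressors can only increase the worst-case risk, but Proposition 2 does require exogeneity.

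\subsubsection{The detection boundary when the regressors are retained}

For comparison we allow the rule to be any function of $(y,X)$.

\begin{proposition}
Let Assumption G hold, with $p\to\infty$, $p\le n/7$ and $\beta$ unrestricted. If $n\theta/p^{3/4}\to\infty$, some rule has ${\cal R}_n\to0$. If $n\theta/p^{3/4}\to0$, every rule has $\liminf{\cal R}_n\ge1$.
\end{proposition}

For $p=o(n)$ and $p^{3/4}\ll n\theta\ll p\ln p$, the data therefore settle the question for every design, while no residual-only rule improves on guessing in the worst case.

\section{Implementation}

The statistic $T_M$ requires one discrete cosine transform of the residuals. It uses neither a lag length nor the value of $\theta$. If $\kappa$ is unknown, $\bar\kappa$ can be allowed to diverge slowly, much as $c_n$ does in \eqref{ic}. The constants in \eqref{rule} were chosen to keep the proof short and are conservative. Our results are asymptotic, and we have not calibrated the rule by simulation.

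\section{Summary and Conclusions}

We have located the limit of cointegration decisions that use only least squares residuals and must work for all exogenous regressors. For $p\to\infty$ and $p=o(n)$, they require $n(1-\rho)$ of order $p\ln p$, and a simple low-frequency statistic attains this order. With Gaussian innovations, keeping the regressors in the second stage lowers the requirement to $p^{3/4}$. The sharp constant remains open, as does the boundary when the regressors are restricted to linear processes or the first stage is tuned from the data.

\newpage
\begin{center}{\bf APPENDIX: PROOFS}\end{center}

\noindent{\bf Notation.} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and TV is total variation distance. A random vector in a subspace is \emph{spherical} if its law is invariant under the orthogonal maps of that subspace. Define ${\cal L}$ by $w'{\cal L}w=\sum_{t=2}^n(\Delta w_t)^2$. The $\phi_k$ are an orthonormal basis of $\mathbf 1^\perp$, and
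\[
{\cal L}\phi_k=\omega_k^2\phi_k,\qquad\omega_k=2\sin\frac{\pi k}{2n}\in\Big[\frac{2k}n,\frac{\pi k}n\Big],\qquad\omega_k/k\text{ is decreasing}.
\]
Let $\iota_1,\iota_n$ be the first and last coordinate vectors of $\mathbb R^n$, and $f_\pm=\iota_1\pm\iota_n$.

\medskip\noindent{\bf Preliminary Lemmas.}

\begin{lemma}
If $\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|_F\to0$, the TV between ${\cal N}(0,\Sigma)$ and ${\cal N}(0,\widetilde\Sigma)$ tends to zero.
\end{lemma}

\noindent\emph{Proof of Lemma A1.} If $l_i$ are the eigenvalues of the matrix inside the norm, the Kullback--Leibler divergence is $\frac12\sum(l_i-\ln(1+l_i))\to0$. Apply Pinsker's inequality. \qed

\begin{lemma}
Let the vector $w$ be linear in the $\varepsilon_t$ of Assumption L. If $\tr\Cov(w)\le A_n$ and $\|\Cov(w)\|=o(A_n)$, then $\|w\|^2=\tr\Cov(w)+o_p(A_n)$.
\end{lemma}

\noindent\emph{Proof of Lemma A2.} Write $\|w\|^2=\varepsilon'Q\varepsilon$, where $Q\succeq0$ has the same trace and norm as $\Cov(w)$. The off-diagonal part has variance at most $2\|Q\|\tr Q=o(A_n^2)$. For $q=\min(1+\delta/2,2)$, the inequality of von Bahr and Esseen (1965) gives
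$E|\sum Q_{ii}(\varepsilon_i^2-1)|^q\le2\sum Q_{ii}^qE|\varepsilon_i^2-1|^q=o(A_n^q)$. \qed

\begin{lemma}
(i) If $\rho=1$, then $z_{(k)}=\sigma\xi_k/\omega_k$, where $(\xi_1,\dots,\xi_{n-1})$ is an orthogonal transformation of $(u_2,\dots,u_n)$. (ii) If $0\le\rho<1$ and Assumption G holds, then with $\Lambda=\sigma^2(\rho{\cal L}+(1-\rho)^2I)^{-1}$,
\[
0\preceq\Lambda-\Cov(z)\preceq\sum_\pm\frac{\Lambda f_\pm f_\pm'\Lambda}{f_\pm'\Lambda f_\pm}.
\]
\end{lemma}

\noindent\emph{Proof of Lemma A3.} (i) We have $\phi_k'z=\omega_k^{-2}(\Delta\phi_k)'\Delta z$, and the vectors $\Delta\phi_k/\omega_k$ are orthonormal.

(ii) Expanding $\sum(z_t-\rho z_{t-1})^2$ gives
\[
\Cov(z)^{-1}=\Lambda^{-1}+\sigma^{-2}\rho\{\iota_1\iota_1'+(1-\rho)\iota_n\iota_n'\}.
\]
Hence $I-\Lambda^{-1/2}\Cov(z)\Lambda^{-1/2}$ lies between zero and the projection on the span of $\Lambda^{1/2}f_+$ and $\Lambda^{1/2}f_-$. These two vectors are orthogonal because $\Lambda$ commutes with time reversal. \qed

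\medskip
The next lemma exchanges variance for degrees of freedom. It is the chi-square mixture representation of Robbins and Pitman (1949), conditioned so that the total number of degrees of freedom is fixed.

\begin{lemma}
Let $d_1,\dots,d_B$ be positive integers and $0\le a_j\le\frac12$, with $J=\frac12\sum d_ja_j$ a positive integer. There are random integers $J_j\ge0$ with $\sum J_j=J$ and the following properties. A vector of conditionally independent $\chi^2_{d_j+2J_j}$ variables is within TV $\max a_j$ of a vector of independent $(1+a_j)\chi^2_{d_j}$ variables. Moreover $P(2J_j>q)\le C\sqrt J\,2^{a_jd_j-q/2}$ for an absolute constant $C$.
\end{lemma}

\noindent\emph{Proof of Lemma A4.} Take independent $Y_j\sim(1+a_j)\chi^2_{d_j}$. Given $Y$, take independent Poisson variables $J_j$ with means $a_jY_j/(2+2a_j)$. As a function of $y_j$ the joint density is proportional to $y_j^{d_j/2+J_j-1}e^{-y_j/2}$. So given the $J_j$, the $Y_j$ are independent $\chi^2_{d_j+2J_j}$ variables.

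Now condition on $\sum J_j=J$. This preserves the last property and reweights the law of $Y$ in proportion to $w=\{(Z/J)e^{1-Z/J}\}^J$, where $Z$ is the sum of the Poisson means. Before conditioning, $EZ=J$ and $\mathrm{Var}\,Z\le J\max a_j$. Since $1-x^2\le(1+x)e^{-x}\le1$ for $x\ge-1$, we have $1-(Z-J)^2/J\le w\le1$. The TV is therefore at most $E(1-w)\le\max a_j$.

The conditioning event has probability $Ew\cdot e^{-J}J^J/J!\ge1/(C\sqrt J)$. Before conditioning, $E2^{J_j}=(1-a_j)^{-d_j/2}\le2^{a_jd_j}$. Markov's inequality gives the last claim. \qed

\bigskip\noindent\emph{Proof of Proposition 1.} The regressors and the constant span the same space as $1$, $n^{-1/2}s_{1t}$ and $n^{-1/2}s_{2t}+w_t$. Let $b_n$ be the coefficient on the last of these when $n^{-1/2}z_t$ is regressed on all three. Sample cross moments between any lag of $w_t$ and the scaled random walks are $o_p(1)$. The functional central limit theorem gives
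\[
b_n\Rightarrow b=\frac{\int\widetilde Z\widetilde S}{1+\int\widetilde S^2},
\]
where $\widetilde Z,\widetilde S$ are the Brownian limits of $z,s_2$ after projecting off a constant and the limit of $s_1$. Given the other two Brownian motions, $b$ is a nondegenerate normal variable, so $b\ne0$ almost surely. Since $n^{-1/2}\widetilde\beta\Rightarrow(-b,b)'$, \eqref{lasso} yields $\|\hat z^{AL}-\hat z\|^2=O_p(\lambda_nn^{(1-\gamma)/2})=o_p(n^2)$.

The series $n^{-1/2}\hat z_t$ is $-b_nw_t$ plus a combination of a constant and the scaled random walks. Fix $k$ and put $h=k+1$. The sample covariance matrix of $n^{-1/2}(\hat z_t^{AL},\dots,\hat z^{AL}_{t-h})$ thus converges in law to $v\mathbf 1\mathbf 1'+b^2I$, where $v=\int(\widetilde Z-b\widetilde S)^2$. Under this covariance, the smallest prediction error variance among autoregressions of order $h$ whose coefficients sum to $a$ is
\[
v(1-a)^2+b^2(1+a^2/h).
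\]
The restricted model imposes $a=1$, where the derivative is $2b^2/h>0$. The unrestricted model minimises over $a$. So $\ln(\overline\sigma_0^2/\overline\sigma_1^2)$ has an almost surely positive weak limit, while $c_n/n\to0$. This holds for each of the finitely many $k$. \qed

\bigskip\noindent\emph{Proof of Proposition 2.} It suffices to work along an arbitrary sequence of models. Measure residuals in units of $\sigma$, and write $r=\hat z$, $T=T_M(r)$ and $H=H_M$. Inequalities between random quantities below hold with probability tending to one.

\medskip\noindent\emph{Part (i), spurious regression.} In Lemma A3(i), $\kappa^{-1}I\preceq\Cov(\xi)\preceq\kappa I$. Since $M,H\to\infty$, Lemma A2 gives
\[
\sum_{k\le M}kz_{(k)}^2\le\frac{n^2}4\sum_{k\le M}\frac{\xi_k^2}k\le\kappa n^2H,\qquad\sum_{k>M}z_{(k)}^2\le\frac{n^2}4\sum_{k>M}\frac{\xi_k^2}{k^2}\le\frac{\kappa n^2}M .
\]
We have $\|r\|^2=r'z=\sum_kr_{(k)}z_{(k)}$ and $\sum_{k\le M}r_{(k)}^2/k\le TH\|r\|^2$. Applying Cauchy--Schwarz separately to $k\le M$ and $k>M$ yields
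\begin{equation}
\|r\|^2\le2\kappa n^2(TH^2+1/M). \label{up}
\end{equation}
The vectors $(r_{(k)})_{k\le M}$ and $(z_{(k)})_{k\le M}$ differ by an element of a nonrandom space of dimension at most $p$. Their projections on its orthogonal complement in $\mathbb R^M$ coincide. This complement has dimension at least $M/2$, and the covariance of the projection is at least $n^2/(\pi^2\kappa M^2)$ times the identity. By Lemma A2 the standardised projection has squared length at least $M/4$. Hence
\begin{equation}
MT\|r\|^2\ge\sum_{k\le M}r_{(k)}^2\ge\frac{n^2}{40\kappa M}. \label{down}
\end{equation}
With $x=TMH$, \eqref{up} and \eqref{down} give $x^2+x/H\ge1/(80\kappa^2)$. Since $H\to\infty$, we get $x\ge1/(10\kappa)$. So $T$ is at least four times the threshold in \eqref{rule}.

\medskip\noindent\emph{Part (i), cointegration.} Put $\vartheta=1-\rho\ge\theta$. Then $\|\Cov(r)\|\le\|\Cov(z)\|\le\kappa/\vartheta^2$, and for large $n$
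\[
\tr\Cov(r)\ge\frac1\kappa\sum_{t=1}^n\frac{1-\rho^{2t}}{1-\rho^2}-\frac{(p+1)\kappa}{\vartheta^2}\ge\frac{n-1/\vartheta}{2\kappa\vartheta}-\frac{(p+1)\kappa}{\vartheta^2}\ge\frac n{3\kappa\vartheta}.
\]
Lemma A2 gives $\|r\|^2\ge n/(4\kappa\vartheta)$. The weights in $T$ sum to two and their maximum tends to zero, so Lemma A2 also bounds the numerator of $T$ by $3\kappa/\vartheta^2$. Thus $T\le12\kappa^2/(n\theta)$, which is at most a quarter of the threshold.

\medskip\noindent\emph{Part (ii).} Once the weights are at most one, $\sqrt{T_M}$ is a $1$-Lipschitz function of $r/\|r\|$. Under both hypotheses we have shown $\|r\|^2\ge n/(40\kappa)$. By \eqref{lasso}, passing to $\hat z^{AL}$ changes $\sqrt{T_M}$ by $O_p(\{\Pi_n/(n\sigma^2)\}^{1/2})=o_p((\bar\kappa MH)^{-1/2})$. The decision is therefore unchanged. \qed

\bigskip\noindent\emph{Proof of Proposition 3, part (i).} If the columns of $X$ form a basis of the orthogonal complement of a subspace $V$ in $\mathbf 1^\perp$, then $\hat z$ is the projection of $z$ on $V$. We construct random subspaces $V_0$ and $V_1$ of dimension $n-1-p$. We then show that both residual vectors, up to a positive scalar, are within TV $o(1)$ of one law ${\cal Q}$.

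\medskip\noindent\emph{Step 1: Frequencies and dimensions.} Write $\theta_n$ for the value in the statement, and in this proof put
\[
N=\min\{n,\max(2n\theta_n,\,p\sqrt{\ln p})\},\qquad\theta=N/n,\qquad\rho=1-\theta .
\]
Then $\theta=1$ or $\theta\ge2\theta_n$. Also $N/\ln N=o(p)$ and $p=o(N)$. Define
\[
\mu_k=\theta^2/\omega_k^2\asymp N^2/k^2,\qquad\nu_k=\mu_k/(\rho+\mu_k)\asymp\min(1,N^2/k^2),
\]
where we used $\rho+\mu_k\ge(1-\theta/2)^2\ge\frac14$. Let
\[
K=\lfloor N^{0.1}\rfloor,\quad m=\lfloor p/2\rfloor,\quad\ell=\lfloor N^{0.45}\rfloor,\quad k_1=\min(n-1,\lfloor N^{1.4}\rfloor),\quad J=\lfloor N/\ln N\rfloor .
\]
Let ${\cal S}$ be the span of the $\phi_k$ with $k\le K$. Let ${\cal T}$ be the span of those with $k>k_1$, which may be $\{0\}$. Cut $(m,k_1]$ into $B=O(N^{0.95})$ consecutive blocks with lengths between $\ell$ and $2\ell$. In the span of block $j$ choose a subspace $E_j$ of codimension two that is orthogonal to $f_\pm$, and put $n_j=\dim E_j$. Both $V_0$ and $V_1$ will lie in
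\[
{\cal W}={\cal S}\oplus E_1\oplus\dots\oplus E_B\oplus{\cal T}.
\]
Let $\bar\mu_j,\bar\nu_j$ be the values of $\mu_k,\nu_k$ at the first index of block $j$. For $k$ in that block, $1-4\ell/k\le\mu_k/\bar\mu_j\le1$. We record
\begin{equation}
\sum_{k>m}(\ell/k)^2\to0,\qquad\sum_{k>k_1}\mu_k=O(N^{0.6}),\qquad\sum_{k>k_1}\mu_k^2=O(N^{-0.2}). \label{sums}
\end{equation}

For integers $d_j\in[n_j/2,n_j]$ define
\[
\tau=\sum_jd_j\bar\nu_j\asymp N,\quad\Gamma=\sum_{k\le K}\sqrt{\mu_k}\asymp N\ln N,\quad g=\frac{\Gamma^2}{\tau^2}\asymp\ln^2N,\quad x_0=\frac{2J}\tau\asymp\frac1{\ln N}.
\]
These orders are uniform in the $d_j$. Since $N/\ln N=o(m)$,
\begin{equation}
\max_j\bar\mu_j/g\to0,\qquad\sum_jn_j\bar\mu_j/g=O\big(N^2/(m\ln^2N)\big)=o(J). \label{small}
\end{equation}
Choose an absolute constant $C_1$ such that
\[
18\bar\mu_j/g+x_0\bar\nu_j\le\bar a_j:=C_1(\bar\mu_j/\ln^2N+\bar\nu_j/\ln N)
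\]
for all such $d_j$. Then $\max\bar a_j\to0$ and $\sum\bar a_jn_j=O(J)$. We now fix the $d_j$ so that
\begin{equation}
2\bar a_jn_j+4\log_2N\le n_j-d_j\le n_j/2,\qquad\sum_jd_j+2J+\dim{\cal T}=n-1-p. \label{dims}
\end{equation}
This is possible for large $n$. Indeed the equality asks for $\sum(n_j-d_j)=p-m-2B+2J\sim p/2$, while the lower limits sum to $o(p)$ and the upper limits to at least $N/3$.

We shall apply Lemma A4 with $a_j\le\bar a_j$ and a total of at most $J$. By \eqref{dims}, the probability that $d_j+2J_j>n_j$ for some $j$ is $O(B\sqrt J/N^2)\to0$. On that event we substitute a fixed allocation with the same total that does fit. We also use the following fact. The projection of a ${\cal N}(0,vI)$ vector on an independent, uniformly distributed subspace of dimension $d$ is spherical with squared length $v\chi_d^2$.

\medskip\noindent\emph{Step 2: Simplifying the errors.} Under ${\cal H}_0$ take $\sigma=\theta$. By Lemma A3(i) the $z_{(k)}$ are independent with variances $\mu_k$. By \eqref{sums} and Lemma A1 we may replace $\mu_k$ by $\bar\mu_j$ on block $j$, at a cost of $o(1)$ in TV.

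Under ${\cal H}_1$ we use a family of AR(1) errors indexed by $x\in[-\frac12,0]$. The root $\rho_x\in[0,1)$ and scale $\sigma_x$ are defined by
\[
\frac{\rho_x}{(1-\rho_x)^2}=\frac{\rho}{(1+x)\theta^2},\qquad\sigma_x^2=\frac{(1-\rho_x)^2}{1+x}.
\]
If $\theta=1$ then $\rho_x=0$. Otherwise $\rho_x\ge\rho$, so $1-\rho_x\ge\theta\sqrt{1+x}\ge\theta_n$. These models thus belong to ${\cal H}_1$. The matrix $\Lambda$ of Lemma A3(ii) has eigenvalues
\[
\nu_k^x=\frac{\mu_k}{\rho+(1+x)\mu_k}=\frac{\nu_k}{1+x\nu_k}\asymp\nu_k .
\]
We claim that $\Cov(z)$ may be replaced by $\Lambda$ on ${\cal W}$. We have $(\phi_k'f_\pm)^2\le8/n$ for all $k$, and $(\phi_k'f_\pm)^2\ge4/n$ for every second $k\le n/2$. Hence $f_\pm'\Lambda f_\pm\ge cN/n$ for some $c>0$. Let $w\in{\cal W}$. Since $E_j\perp f_\pm$, in the sum $w'\Lambda f_\pm=\sum_k\nu_k^xw_{(k)}\phi_k'f_\pm$ we may subtract from $\nu_k^x$, on each block, its value at the first index. Cauchy--Schwarz then gives
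\[
(w'\Lambda f_\pm)^2\le w'\Lambda w\cdot\frac Cn\Big\{K+\sum_{k>m}(\ell/k)^2+\sum_{k>k_1}\mu_k\Big\}=w'\Lambda w\cdot o(N/n).
\]
So on ${\cal W}$ the difference $\Lambda-\Cov(z)$ has rank at most two and is $o(1)$ relative to $\Lambda$. Lemma A1 proves the claim.

On ${\cal S}$ we have $(1+x)\nu_k^x=1+O(K^2/N^2)$. By \eqref{sums} and Lemma A1 we may therefore assume, at a cost $o(1)$ uniform in $x$, that the components of $z$ in ${\cal W}$ are independent with covariances
\begin{equation}
\frac{I}{1+x}\ \text{ on }{\cal S},\qquad\frac{\bar\nu_j}{1+x\bar\nu_j}I\ \text{ on }E_j,\qquad\mathrm{diag}(\nu_k)\ \text{ on }{\cal T}. \label{ideal}
\end{equation}

\medskip\noindent\emph{Step 3: The common law ${\cal Q}$.} From here on $t$ denotes a real parameter. Draw $t$ and $s$ independently and uniformly from $[\frac14,\frac12]$ and $[8,9]$, and put $b_j=s\bar\mu_j/(g+s\rho)$. Given $(t,s)$, draw independent components as follows:
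\begin{itemize}
\item on ${\cal S}$, a spherical vector with squared length $Kt$;
\item on $E_j$, a spherical vector with squared length $\bar\nu_j(1+b_j)(1+x_0\bar\nu_j)\chi^2_{d_j}$;
\item on ${\cal T}$, a ${\cal N}(0,\mathrm{diag}(\nu_k))$ vector.
\end{itemize}
Let ${\cal Q}$ be the law of their sum.

\medskip\noindent\emph{Step 4: The stationary regression.} Draw $s$ as above, and draw $J_0$ independently and uniformly from the integers in $[K/8,K/4]$. For $x\in[-x_0/2,0]$ define
\[
1+a_j(x)=(1+b_j)(1+x_0\bar\nu_j)(1+x\bar\nu_j),\qquad F(x)=\tfrac12\sum_jd_ja_j(x).
\]
Then $0\le a_j(x)\le2b_j+x_0\bar\nu_j\le\bar a_j$. The function $F$ is affine with slope at least $\tau/2$. We have $F(0)\ge J$, and $F(-x_0/2)\le J/2+o(J)$ by \eqref{small}. So there are $x,x_*\in[-x_0/2,0]$ with $F(x)=J-J_0$ and $F(x_*)=J$. Here $x_*$ depends on $s$ only, and $|x-x_*|=O(K/N)$.

Use the errors indexed by $x$. Apply Lemma A4 to the $a_j(x)$, with total $J-J_0$. Let $V_1$ be the sum of ${\cal T}$ and independent uniform subspaces of ${\cal S},E_1,\dots,E_B$ with dimensions $2J_0,d_1+2J_1,\dots,d_B+2J_B$. By \eqref{dims}, $\dim V_1=n-1-p$.

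Given $(s,J_0)$, \eqref{ideal} and Lemma A4 show that the residual components outside ${\cal S}$ are within $o(1)$ of their law under ${\cal Q}$ given $s$. The component in ${\cal S}$ is conditionally independent of them and spherical. By Lemma A1 we may replace $x$ by $x_*$ in its variance, so that its squared length is $\chi^2_{2J_0}/(1+x_*)$. The density of $\chi^2_{2J_0}/K$ at $y>0$ is
\[
(4+o(1))\,P\big(K/8\le1+\mathrm{Poisson}(Ky/2)\le K/4\big).
\]
This tends to $4\cdot1\{\frac14<y<\frac12\}$ for almost every $y$. By Scheff\'e's lemma and $x_*\to0$, the residual is within TV $o(1)$ of ${\cal Q}$.

\medskip\noindent\emph{Step 5: The spurious regression.} Apply Lemma A4 with $a_j=x_0\bar\nu_j$, for which the total is $J$. Let $U$ be the sum of ${\cal T}$ and independent uniform subspaces $U_j\subset E_j$ of dimensions $d_j+2J_j$. Then $\dim U=n-1-p$. Let $\Omega_U$ and $\Lambda_U$ be the operators on $U$ that equal $\bar\mu_jI$ and $\bar\nu_jI$ on $U_j$, and $\mathrm{diag}(\mu_k)$ and $\mathrm{diag}(\nu_k)$ on ${\cal T}$. Put $P=\Omega_U/g$. By \eqref{sums} and \eqref{small},
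\begin{equation}
\|\Lambda_U\|\le1,\qquad\tr\Lambda_U=\tau+o(N),\qquad\|P\|=o(1),\qquad\tr P=o(N). \label{traces}
\end{equation}
Given $U$, the components $z_{\cal S}$ and $z_U$ of $z$ are independent, with covariances $\Omega_{\cal S}=\mathrm{diag}(\mu_1,\dots,\mu_K)$ and $\Omega_U$.

Draw $(t_0,s_0)$ uniformly from $[\frac14,\frac12]\times[8,9]$ and set
\[
W=\Lambda_U+(s_0-1/t_0)P,\qquad D=\mathrm{diag}\Big(\Big\{\frac{gt_0}{\Gamma\sqrt{\mu_k}}\Big\}^{1/2}\Big)_{k\le K}.
\]
Let $G:U\to{\cal S}$ have $K$ independent ${\cal N}(0,W)$ rows. Put $A=DG$ and define
\[
V_0=\{(Ah,h):h\in U\}.
\]
This subspace has dimension $n-1-p$ and is independent of $z$. The residual is $(A\hat h,\hat h)$, where
\[
\hat h=(I+A'A)^{-1}\tilde h,\qquad\tilde h=A'z_{\cal S}+z_U .
\]
We reach ${\cal Q}$ through five changes, each of which costs $o(1)$ in TV.

\medskip\noindent\emph{(a) Replacing $\hat h$ by $\tilde h$.} Given the design, $\tilde h$ is Gaussian with covariance $\Sigma=A'\Omega_{\cal S}A+\Omega_U$. Since $I-(I+A'A)^{-1}=A'(I+AA')^{-1}A$ and $A\Sigma^{-1}A'\preceq\Omega_{\cal S}^{-1}$,
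\[
\|\Sigma^{-1/2}(I+A'A)^{-1}\Sigma^{1/2}-I\|_F^2\le\tr(\Omega_{\cal S}^{-1})\,\|A\|_F^2\,\tr\Sigma .
\]
The first factor is $O(K^3/N^2)$. Taking expectations over $G$ shows that the other two are $O_p(K^2\ln N/N)$ and $O_p(N\ln^2N)$. The product tends to zero, and Lemma A1 applies conditionally on the design.

\medskip\noindent\emph{(b) The direction in ${\cal S}$.} Put $\xi=\Omega_{\cal S}^{-1/2}z_{\cal S}$, $v=Dz_{\cal S}$ and $e=v/\|v\|$. Then
\[
\|v\|^2=gt_0Q,\qquad Q=\Gamma^{-1}\sum_{k\le K}\sqrt{\mu_k}\,\xi_k^2 .
\]
Here $EQ=1$ and $\mathrm{Var}\,Q=O(\ln^{-2}N)$, so $Q\to_p1$. Dividing $(A\tilde h,\tilde h)$ by $\|v\|$ gives $(DGh,h)$, where
\[
h=\eta+z_U/\|v\|,\qquad\eta=G'e .
\]
Given $(U,t_0,s_0,z)$, the vector $\eta$ is ${\cal N}(0,W)$ and independent of $(I-ee')G$. Therefore
\[
Gh=(\eta'h)\,e+(h'Wh)^{1/2}\chi\,e_\perp,\qquad R:=\|Gh\|=\{(\eta'h)^2+h'Wh\,\chi^2\}^{1/2}.
\]
Here $\chi^2$ is an independent $\chi^2_{K-1}$ variable, and $e_\perp$ is conditionally uniform among the unit vectors orthogonal to $e$. By \eqref{traces}, $\|\eta\|^2=\tau+o_p(N)$ and $\|h-\eta\|^2=o_p(N)$. The angle $\alpha$ between $e$ and $e^*=Gh/R$ is thus $O_p(\sqrt{K/N})$.

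Condition on $(U,t_0,s_0,\|v\|,\eta,z_U,\chi)$, which determines $D$, $h$, $R$ and $\alpha$. On the unit sphere, $e$ then has a density $\pi(e)$ proportional to $\exp(-\frac12\|v\|^2e'\Cov(v)^{-1}e)$. The pair $(e,e^*)$ has density $\pi(e)$ with respect to the uniform law on pairs at angle $\alpha$. That law is symmetric in its two arguments. Comparing the pair with its transposition bounds the TV between the conditional laws of $e$ and $e^*$ by $E(1-\pi(e^*)/\pi(e))_+$. The condition number of $\Cov(v)$ is $\omega_K/\omega_1\le K$, so
\[
|\ln\pi(e^*)-\ln\pi(e)|\le\|v\|^2\|\Cov(v)^{-1}\|\,\alpha\le K\|\xi\|^2\alpha=O_p(K^{5/2}N^{-1/2})=o_p(1).
\]
By bounded convergence we may replace $e^*$ by $e$. Since $De=\sqrt{t_0/Q}\,\xi/\tau$, the vector becomes
\begin{equation}
\Big(\frac R{\tau Q}\sqrt t\,\xi,\ h\Big),\qquad t=t_0Q . \label{vec}
\end{equation}

\medskip\noindent\emph{(c) Separating the parameters from $\xi$.} Put $s=s_0-1/t_0+1/t$ and $S=\Lambda_U+sP$. Then $W=S-P/t$. Given $(U,\xi,t,s)$, the vectors $\eta$ and $h-\eta$ are independent and Gaussian, with covariances $S-P/t$ and $P/t$. The conditional law of \eqref{vec} is thus determined by $(U,\xi,t,s)$.

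Given $\xi$, the map $(t_0,s_0)\mapsto(t,s)$ is one-to-one, has Jacobian $Q$, and tends to the identity as $Q\to1$. By Scheff\'e's lemma we may take $(t,s)$ to be uniform on $[\frac14,\frac12]\times[8,9]$ and independent of $(U,\xi)$.

\medskip\noindent\emph{(d) The length in ${\cal S}$.} Given $(U,s)$, the vector $h$ is now ${\cal N}(0,S)$ and independent of $(t,\xi)$. Given also $(h,t)$, the vector $h-\eta$ is Gaussian with mean $PS^{-1}h/t$ and covariance $P/t-PS^{-1}P/t^2$. With an independent ${\cal N}(0,1)$ variable $\zeta$ we may therefore write
\[
\eta'h=\|h\|^2-\frac{q_2}t+\zeta\Big(\frac{q_1}t-\frac{q_3}{t^2}\Big)^{1/2},\qquad h'Wh=h'Sh-\frac{q_1}t,
\]
where $q_1=h'Ph$, $q_2=h'PS^{-1}h$ and $q_3=h'PS^{-1}Ph$ do not involve $t$.

Since $S\succeq8P$, we have $PS^{-1}P\preceq P/8$. Hence $q_3\le q_1/8$ and $E\|PS^{-1}h\|^2\le\tr P$. Together with \eqref{traces} this gives
\[
\|h\|^2=\tau+o_p(N),\qquad q_1,q_2=o_p(N),\qquad h'Sh\,\chi^2=O_p(NK).
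\]
The square root above and its derivative in $t$ are $O(\sqrt{q_1})$ uniformly on $[\frac14,\frac12]$. Regard $R$ as a function of $t$, with $(U,s,h,\xi,\zeta,\chi)$ held fixed. It follows that $R^2/\tau^2\to1$ in $C^1[\frac14,\frac12]$, in probability. The first component of \eqref{vec} has squared length $Kt^*$, where
\[
t^*=t\cdot\frac{R^2}{\tau^2}\cdot\frac{\|\xi\|^2}{KQ^2}.
\]
The map $t\mapsto t^*$ tends to the identity in $C^1$, in probability, and $t$ is independent of the variables held fixed. By a change of variables, the conditional law of $t^*$ tends in TV to the uniform law on $[\frac14,\frac12]$. We may thus replace the first component by $\sqrt{Kt}\,\xi/\|\xi\|$, independent of $(U,s,h)$.

\medskip\noindent\emph{(e) Rescaling.} Divide the whole vector by $(1+s\rho/g)^{1/2}$. As $g\to\infty$, this changes the law of the component in ${\cal S}$, given $s$, by $o(1)$. Because $\mu_k=\nu_k(\rho+\mu_k)$, the variances on ${\cal T}$ become $\nu_k\{1+s\mu_k/(g+s\rho)\}$. They may be replaced by $\nu_k$, by \eqref{sums} and Lemma A1. The variance on $U_j$ becomes $\bar\nu_j(1+b_j)$. Averaging over the $U_j$ gives spherical components in $E_j$ with squared lengths $\bar\nu_j(1+b_j)\chi^2_{d_j+2J_j}$. Lemma A4 replaces these chi-square variables by independent $(1+x_0\bar\nu_j)\chi^2_{d_j}$ variables. The resulting law is ${\cal Q}$.

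\medskip
By Steps 4 and 5, the two laws of $\hat z/\|\hat z\|$ are at TV distance $\epsilon_n\to0$. A supremum of error probabilities is at least their average, so ${\cal R}_n\ge1-\epsilon_n$. \qed

\bigskip\noindent\emph{Proof of Proposition 3, part (ii).} Fix $n$, $\beta$, a rule $\psi$ and $\epsilon>0$. Let $(X,z)$ be drawn from either construction in part (i). Let $O$ be independent and uniform on a neighbourhood of the identity in the group of rotations that fix $\mathbf 1$. Take the neighbourhood so small that, for every $O$ in it, the laws of $O'z$ and $z$ are within TV $\epsilon$ for all the error models used. This is possible because their covariances form a compact set of positive definite matrices. The function $\bar\psi(w)=E\psi(Ow)$ is continuous on the unit sphere of $\mathbf 1^\perp$, being the convolution of a bounded function with a density on the group.

Let $X_a=X+\Xi/a$, where $\Xi$ has independent standard normal entries. Use the design $aOX_a$, which has a density, and the errors $az$. Adaptive lasso residuals are equivariant under $O$. The average of $\psi$ therefore differs by at most $\epsilon$ from the average of $\bar\psi$ under the design $aX_a$ and errors $az$.

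Let $a\to\infty$. In this last model the least squares slopes converge to limits that are almost surely nonzero. Thus $\Pi_n$ stays bounded, while $\|\hat z\|$ grows like $a$. By \eqref{lasso}, the normalised adaptive lasso residual converges almost surely to the normalised residual of part (i). By dominated convergence and part (i) applied to $\bar\psi$, we obtain ${\cal R}_n(\psi)\ge1-\epsilon_n-2\epsilon$. Finally let $\epsilon\to0$. \qed

\bigskip\noindent\emph{Proof of Proposition 4.} \emph{Sufficiency.} Choose $p$-dimensional subspaces orthogonal to $X$, one in the span of $\phi_1,\dots,\phi_{2p}$ and one in the span of $\phi_{4p+1},\dots,\phi_{6p}$. Standardise the projections of $y$ on them by their covariance under $\rho=1$, $\sigma=1$. Let $Y_1$ and $Y_2$ be the squared lengths. Under ${\cal H}_0$ each is $\sigma^2\chi^2_p$, so $Y_2/Y_1=1+O_p(p^{-1/2})$.

Under ${\cal H}_1$ put $v_k=\sigma^2/\{\rho+(1-\rho)^2/\omega_k^2\}$, which increases in $k$. By Lemma A3, $Y_1$ is stochastically at most $v_{2p}\chi^2_p$. Since $\Lambda-\Cov(z)$ has rank at most two, $Y_2$ is stochastically at least $v_{4p}\chi^2_{p-2}$. As $\omega_{4p}^2\ge2\omega_{2p}^2$,
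\[
\frac{v_{4p}}{v_{2p}}\ge1+d,\qquad d=\frac{\theta^2}{\theta^2+\omega_{4p}^2}\asymp\min\Big\{1,\frac{(n\theta)^2}{p^2}\Big\}.
\]
If $n\theta/p^{3/4}\to\infty$ then $d\sqrt p\to\infty$. Declaring cointegration when $Y_2/Y_1>1+d/2$ then has vanishing risk.

\medskip\noindent\emph{Necessity.} Here $\theta\to0$. Take $\sigma=1$ under ${\cal H}_0$, and $\rho=1-\theta$, $\sigma^2=\rho$ under ${\cal H}_1$. Choose $X$ so that the span of $[\mathbf 1,X]$ contains $\phi_1,\dots,\phi_{p-2}$ and $\Lambda f_\pm$. By Lemma A3, the two residual vectors are distributed as the same projection of two Gaussian vectors with independent coordinates $k>p-2$. The ratios of their variances are $1+\theta^2/(\rho\omega_k^2)$, and
\[
\sum_{k>p-2}\theta^4/\omega_k^4=O\big((n\theta)^4/p^3\big)\to0 .
\]
By Lemma A1 the residual laws merge. Give $(\beta_0,\beta)$ a ${\cal N}(0,aI)$ distribution and let $a\to\infty$ for fixed $n$. The projection of $y$ on the span of $[\mathbf 1,X]$ is then arbitrarily close in TV to a vector independent of $z$, with the same law under both hypotheses. So the two laws of $y$ merge as well. \qed

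\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. \emph{Journal of Econometrics} 108, 343--363.
\item Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. \emph{Annals of Statistics} 50, 1593--1617.
\item Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.
\item Dufour, J.-M. and King, M. L. (1991). Optimal invariant tests for the autocorrelation coefficient in linear regressions with stationary or nonstationary AR(1) errors. \emph{Journal of Econometrics} 47, 115--143.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
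\item Gonzalo, J. and Pitarakis, J.-Y. (2025). Detecting sparse cointegration. arXiv:2501.13839.
\item Kr\"amer, W. (1985). The power of the Durbin--Watson test for regressions without an intercept. \emph{Journal of Econometrics} 28, 363--370.
\item Martellosio, F. (2012). Testing for spatial autocorrelation: the regressors that make the power disappear. \emph{Econometric Reviews} 31, 215--240.
\item M\"uller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. \emph{Econometric Theory} 24, 616--630.
\item M\"uller, U. K. and Watson, M. W. (2008). Testing models of low-frequency variability. \emph{Econometrica} 76, 979--1016.
\item Ng, S. and Perron, P. (1997). Estimation and inference in nearly unbalanced nearly cointegrated systems. \emph{Journal of Econometrics} 79, 53--81.
\item Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica} 86, 1465--1478.
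\item Pesavento, E. (2004). Analytical evaluation of the power of tests for the absence of cointegration. \emph{Journal of Econometrics} 122, 349--384.
\item Phillips, P. C. B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.
\item Phillips, P. C. B. and Ouliaris, S. (1990). Asymptotic properties of residual based tests for cointegration. \emph{Econometrica} 58, 165--193.
\item Preinerstorfer, D. (2018). How to avoid the zero-power trap in testing for correlation. arXiv:1812.10752.
\item Reichold, K. (2022). A residuals-based nonparametric variance ratio test for cointegration. arXiv:2211.06288.
\item Reichold, K. and Schneider, U. (2025). Beyond the oracle property: adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.
\item Robbins, H. and Pitman, E. J. G. (1949). Application of the method of mixtures to quadratic forms in normal variates. \emph{Annals of Mathematical Statistics} 20, 552--560.
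\item Sargan, J. D. and Bhargava, A. (1983). Testing residuals from least squares regression for being generated by the Gaussian random walk. \emph{Econometrica} 51, 153--174.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\end{list}

\end{document}
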